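# Interaction-Grounded Learning Beyond Terminal Rewards: A Tight Quasi-Polynomial Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2026) showed that Interaction-Grounded Learning (IGL) with personalized feedback has polynomial sample complexity in contextual Markov Decision Processes (MDPs), provided that only the last turn earns a latent reward. We determine how far this restriction can be relaxed. Suppose that each of the $H$ turns earns a Bernoulli reward, that the intermediate means are at most $\beta<1$, and that the single final feedback encodes the total. For fixed $\beta>0$, the number of episodes needed to reach constant average regret is
$$\exp\Big((1+o(1))\frac{\log^2H}{\log\rho}\Big),\qquad \rho=\frac{1+\sqrt{1-\beta}}{1-\sqrt{1-\beta}},$$
when the other problem parameters are polynomial in $H$. The lower bound holds with one context, known deterministic dynamics and two candidate instances. The matching upper bound holds for contextual MDPs with unknown dynamics and arbitrary finite reward and decoder classes. We also determine the exponent at every accuracy, and show that polynomial learning is possible exactly when $\beta\le H^{-\Omega(1)}$.

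## 1 Introduction

A conversational system is rarely told a numerical score. It sees a reaction, such as a comment or a gesture, whose meaning varies from user to user. Interaction-Grounded Learning (Xie et al., 2021) models the reaction as an unknown encoding of a latent reward. The learner must maximize that reward without ever observing it.

Zhang et al. (2026) extended IGL from one step to episodic MDPs. They allow the encoding to depend on the context and the final state, and they prove $\widetilde{\mathcal O}(T^{3/4})$ regret with polynomial dependence on the horizon. Their method randomizes the last action and decodes the reward from the posterior of that action given the feedback.

In their model, earlier turns matter only through the final state they lead to. However, a user who judges a whole conversation may have liked or disliked each of its turns. In ordinary reinforcement learning this causes little trouble, since observing the sum of the rewards suffices for polynomial regret bounds (Efroni et al., 2021). This leads to the following question:

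> *How much reward can the intermediate turns carry before learning from one personalized feedback per episode stops being polynomial, and what does it cost beyond that point?*

### 1.1 Our Contribution

We answer both parts. Let $\beta$ bound the mean reward of each intermediate turn, let $\Delta$ be the target average regret, and define
$$\rho\triangleq\frac{1+\sqrt{1-\beta}}{1-\sqrt{1-\beta}},\qquad \lambda\triangleq\log_\rho\frac{H}{\max\{\Delta,1\}}. \tag{1}$$
For $\beta$ bounded away from $1$, we prove that $H^{(1+o(1))\lambda}$ episodes are necessary and sufficient, up to polynomial factors of fixed degree (Corollary 5.2). For constant $\Delta$, this gives the following picture.

| Bound $\beta$ on intermediate means | Episodes needed |
|---|---|
| $0$ | polynomial (Zhang et al., 2026) |
| $H^{-\Omega(1)}$ | polynomial |
| $H^{-o(1)}$ | superpolynomial |
| a constant in $(0,1)$ | $\exp((1+o(1))\log^2H/\log\rho)$ |
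| $1$ | no finite number suffices |

In Section 3 we prove the lower bound. We construct two reward sequences whose totals have almost the same distribution up to an integer shift, and we hide that shift in the decoder. In Section 4 we show that this is the only obstruction: randomizing the last action determines the decoder up to a shift, and the shape of the return distribution then bounds the shift. In Section 5 we turn these facts into a matching algorithm.

The results concern sample complexity. Our algorithm enumerates the function classes, and we do not optimize its polynomial factors or its regret exponent in $T$.

### 1.2 Related Works

**Interaction-Grounded Learning.** Xie et al. (2021, 2022) study one-step IGL with feedback that is independent of the context given the reward (and, in the latter paper, the action). Maghakian et al. (2023) introduce personalized feedback, and Zhang et al. (2024) prove sublinear regret for it. The closest work is Zhang et al. (2026), whose assumptions we extend. The inverse kinematics idea in Section 4.1 comes from these last three papers. We know of no earlier upper or lower bound for IGL with cumulative latent rewards.

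**Trajectory-Level Feedback.** Polynomial guarantees are known when the return is observed (Efroni et al., 2021) and when feedback follows a logistic model (Chatterji et al., 2021). Exponential lower bounds arise with general function approximation (Chen et al., 2025) or when the trajectory is hidden (Zhuo et al., 2026). With preference feedback, an unknown link function can make the optimal policy unidentifiable (Wang et al., 2023). Our hard instances are small, have observed trajectories, and are identifiable.

**Moment Matching.** Sums of Bernoulli variables with matching moments are close in distribution (Roos, 2000; Daskalakis and Papadimitriou, 2015). Peköz et al. (2009) use an integer shift to approximately match three moments. We borrow cosine-spaced parameter lists and the power-sum expansion of the log generating function from Diakonikolas et al. (2016). Pairing moment matching with Chebyshev polynomials follows the approach of Wu and Yang (2019) to support size estimation. We adapt these tools to matching many moments across a shift, and to observations seen through an unknown encoding.

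## 2 Preliminaries

We consider a layered MDP with horizon $H\ge2$, state space $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_H$ of size $S$, a fixed initial state, and actions $[K]=\{1,\dots,K\}$. The transition kernel $\mathcal P$ is unknown and does not depend on the context.

**Learning Protocol.** In each episode, the learner sees an i.i.d. context $x$, runs a policy, and observes the trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$. Given $(x,\tau)$, the latent rewards $r_h\sim\mathrm{Bernoulli}(f^\star(x,s_h,a_h))$ are independent. The latent return is $R=\sum_hr_h$. At the end of the episode the learner receives one feedback signal $y$. We write $f(x,\tau)\triangleq\sum_hf(x,s_h,a_h)$.

**Assumption 2.1 (Intermediate Rewards).** For a known $\beta$, we have $f^\star(x,s,a)\le\beta$ whenever $s\notin\mathcal S_H$.

**Feedback Structure and Realizability.** The next two assumptions are those of Zhang et al. (2026), with the return in place of the terminal reward.

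**Assumption 2.2 (Conditional Independence).** The conditional law of $y$ given $(x,\tau,R)$ depends only on $(x,s_H,R)$.

**Assumption 2.3 (Realizability).** The learner knows a finite class $\mathcal F\ni f^\star$ of $[0,1]$-valued reward functions and a finite class $\Phi$ of $\{0,\dots,H\}$-valued decoders. Some $\phi^\star\in\Phi$ satisfies $\phi^\star(x,y,s_H)=R$ almost surely.

**Identifiability for States.** As in their work, identifiability is imposed on the final layer.

**Assumption 2.4.** There are known constants $c$, $M<K/2$ and $\theta\in(0,1)$ with $\theta(K-M)>M$. For each $x$, every $s\in\mathcal S_H$ is of one of two types:

- *Heterogeneous:* $\sum_af^\star(x,s,a)\le M$ and $\max_af^\star(x,s,a)\ge\theta$.
- *Homogeneous:* $f^\star(x,\tau)=c$ for every feasible trajectory with $s_H=s$.

We take $\theta\le M$, since otherwise there are no heterogeneous states. We define the margin
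$$\gamma\triangleq\min\{\theta-M/K,\ 1/2-M/K\}>0.$$
Every instance of Zhang et al. (2026) satisfies these assumptions with zero intermediate rewards.

**Goal.** Let $V(\pi)=\mathbb E_\pi[R]$, $V^\star=\max_\pi V(\pi)$ and $\mathbf{Reg}=TV^\star-\mathbb E\sum_{t\le T}V(\pi_t)$. Fix $H,K,M,\theta,c,\beta$. Also fix a bound $S\ge2H-1$ on the number of states and a bound $L\ge3$ on $\log(|\mathcal F||\Phi|)$. For $\Delta\in(0,H]$, let $T_\Delta$ be the least $T\ge1$ such that, for all spaces and classes within these bounds, some algorithm has $\mathbf{Reg}\le\Delta T$ on every instance.

**Other Notations.** Fix $\beta_0<1$ and assume $0<\beta\le\beta_0$ unless stated otherwise. The letter $C$ denotes a large constant that depends only on $\beta_0$ and may change between occurrences. Coefficients in $\mathrm{poly}(\cdot)$ may also depend on $\beta_0$. We write $\mathrm{TV}$ for total variation distance and $\mathrm{Hel}^2(A,B)=\sum_k(\sqrt{A(k)}-\sqrt{B(k)})^2$.

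For a list $U$ of probabilities, $\mathrm{PB}(U)$ is the *Poisson binomial* law, that is, the law of a sum of independent Bernoulli variables with these means. By Newton's inequalities, its mass function satisfies
$$P(k)P(k-2)\le(1-1/k)P(k-1)^2\qquad(k\ge1). \tag{2}$$
Its support is an interval, so it is log-concave and unimodal.

Finally, $q_i$ is the Chebyshev polynomial of degree $i$ on $[0,\beta]$, defined by $q_i(\frac\beta2(1+\cos\alpha))=\cos i\alpha$. Since $(\rho+\rho^{-1})/2=2/\beta-1$, we have $q_i(1)=(\rho^i+\rho^{-i})/2$.

## 3 Lower Bound Construction

The construction has three steps. We first match moments across a shift, then convert this into statistical closeness, and finally embed the two distributions in an MDP. Proofs are in Appendix A.

### 3.1 Step 1: Matching Moments Across a Shift

Adding $j$ to a Poisson binomial variable is the same as appending $j$ ones to its list. This raises every power sum of the list by $j$. The first lemma imitates that effect with entries of size at most $\beta$.

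**Lemma 3.1.** Let $j,m\ge1$ and $n\ge Cj\rho^m$ be integers. There are $U,U'\in[0,\beta]^n$ with $\sum_{p\in U}p=n\beta/2$ and
$$\sum_{p\in U'}p^i=j+\sum_{p\in U}p^i\qquad\text{for all }i\in[m].$$

### 3.2 Step 2: Indistinguishability

A bound in total variation would give only half of the correct exponent. We therefore control relative errors and bound the Hellinger distance.

**Lemma 3.2.** Take $m\ge2$ and $n=H-2$ in Lemma 3.1. If $Z\sim\mathrm{PB}(U)$ and $Z'\sim\mathrm{PB}(U')$, then
$$\mathrm{Hel}^2(Z+j,Z')\le H^4\Big(\frac{Cm\log H}{\beta H}\Big)^{m+1}.$$

### 3.3 Step 3: The Hard MDP

There is one context, and there are two chains, each with one state in every layer $2,\dots,H$. At the initial state, action $1$ enters chain $1$ and every other action enters chain $2$, with zero reward. Within a chain, every action moves forward. Both final states have the heterogeneous reward vector $(\theta,0,\dots,0)$.

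For $i\in\{1,2\}$, instance $i$ is defined as follows.

- On chain $i$, the successive intermediate means are the entries of $U'$, and the feedback is $y=R$.
- On the other chain, they are the entries of $U$, and the feedback is $y=R+j$.

Thus the worse conversation ends in a state where the user is more polite. We have $|\mathcal F|=2$, and there are two candidate decoders at each final state.

**Theorem 3.3.** Let $j\ge1$ and $m\ge2$ be integers with $H\ge Cj\rho^m$. Both instances satisfy Assumptions 2.1–2.4. For every
$$T\le H^{-4}\Big(\frac{\beta H}{Cm\log H}\Big)^{m+1},$$
every algorithm has $\mathbf{Reg}\ge jT/4$ on one of them. If $j\ge C\sqrt{mH\log H}$, the same conclusion holds for two instances whose feedback is a function of $R$ alone.

Fix $\beta>0$ and take $j=1$. The theorem shows that any guarantee $\mathbf{Reg}\le A\,T^{1-\alpha}$ with fixed $\alpha>0$ must have $A\ge H^{(\alpha-o(1))\log_\rho H}$. So the guarantee of Zhang et al. (2026) cannot be extended to any constant $\beta>0$, even with a worse exponent in $T$. Taking $j=\lceil H^{2/3}\rceil$ shows that a superpolynomial cost remains without personalization.

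When $\beta=1$, let $U$ be all zeros, $U'$ all ones, and $j=H-2$. The two instances then generate identically distributed observations, so $\mathbf{Reg}\ge(H-2)T/2$ on one of them for every $T$.

## 4 Reward Decoder Learning

We now show that this construction is essentially the hardest one. Proofs are in Appendix B.

Call $\omega=(f,\phi)\in\Omega\triangleq\mathcal F\times\Phi$ a *hypothesis*, and let $\omega^\star=(f^\star,\phi^\star)$. Fix a prefix $u=(x,s_1,a_1,\dots,s_H)$. We say that $\omega$ is *admissible* at $u$ if its intermediate means along $u$ are at most $\beta$ and one of the following holds:

- $f(x,s_H,\cdot)$ is heterogeneous;
- $f(x,\tau)=c$ for all $K$ completions $\tau$ of $u$ (the homogeneous case).

The true hypothesis is admissible at every feasible prefix.

Let $\omega$ and $\omega'$ be admissible at $u$. Under $\omega$, let $P$ be the law of $r_1+\dots+r_{H-1}$, let $\mu$ be its mean, and put $f_a=f(x,s_H,a)$. With last action $a$, the return has law
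$$P_a(k)=(1-f_a)P(k)+f_aP(k-1).$$
Primes denote the same objects for $\omega'$.

Draw $a$ uniformly and decode the feedback in both ways: $k=\phi(x,y,s_H)$ and $l=\phi'(x,y,s_H)$. By Assumption 2.2, the law of $(k,l)$ given $a$ has the form
$$Q_a(k,l)=P_a(k)W(l\mid k)\ \text{ if }\omega=\omega^\star,\qquad Q'_a(k,l)=P'_a(l)W'(k\mid l)\ \text{ if }\omega'=\omega^\star, \tag{3}$$
for unknown Markov kernels $W,W'$. The subscript $0$ denotes the average over $a\in[K]$.

### 4.1 Step 1: Inverse Kinematics Determines the Decoder up to a Shift

The posterior of the last action is strictly monotone in the return. Hence two decoders that explain the same data must agree up to a monotone relabeling. Unimodality prevents the relabeling from skipping values, and $M<K/2$ prevents it from reversing their order.

**Lemma 4.1.** Suppose both hypotheses are admissible and heterogeneous at $u$. Let laws of the form (3) satisfy $\max_a\|Q_a-Q'_a\|_1\le d$, where $d>0$. Define
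$$\Gamma=CH^{10}/\gamma^3,\qquad\chi=\min\{1,\beta_0^{\min\{\mu,\mu'\}-1}\},\qquad\eta=\Gamma\big(d+\sqrt{d\chi}\big).$$
Then some integer $j$ satisfies $Q_0(l\ne k+j)\le\eta$ and $\mathrm{TV}(P_0(\cdot-j),P'_0)\le\eta$.

When the means are large, $\chi$ is negligible and the bound is linear in $d$. This is needed to obtain the sharp exponent.

### 4.2 Step 2: The Shape of the Distribution Bounds the Shift

The next lemma is a converse to Lemmas 3.1 and 3.2.

**Lemma 4.2.** Let $R,R'$ be Poisson binomial variables with means at most $\bar\mu$. Suppose each has one parameter in $[0,1/2]$ and $H-1$ parameters in $[0,\beta]$. For integers $j$ and $m\ge1$,
$$\mathrm{TV}(R+j,R')\le\big(Cm(\bar\mu+m)\big)^{-(m+5)/2}\quad\Longrightarrow\quad|j|\le4H\rho^{-m}+\tfrac14 .$$

From now on, set
$$m=\Big\lceil\log_\rho\frac{16H}{\max\{\Delta,1\}}\Big\rceil\le C\log H. \tag{4}$$
The conclusion of Lemma 4.2 then gives $|j|\le\Delta/2$. For $\Delta<1$, this holds because the integer $j$ must be zero.

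### 4.3 Step 3: Test Construction

Contexts need not repeat, so the learner cannot estimate the laws (3) at a single prefix. We instead build tests that can be averaged over episodes. Let $\mathrm{clip}$ be the projection onto $[-\Delta/2,\Delta/2]$, and define
$$\mathrm{err}_{\omega,\omega'}(x,\tau,y)\triangleq\Big|f'(x,\tau)-f(x,\tau)-\mathrm{clip}(l-k)\cdot\mathbb 1\{f(x,s_H,\cdot)\text{ is heterogeneous}\}\Big|.$$
This quantity lies in $[0,2H]$. It measures the disagreement in value that a small decoder shift does not explain.

**Lemma 4.3.** For every $\xi\in(0,1)$, there is a number $\Lambda\le(CmH)^{m/2}\,\mathrm{poly}(K,H,1/\gamma,1/\xi)$ and there are functions $g_{\omega,\omega'}(x,\tau,y)\in[-2,2]$, all known to the learner, with the following property. Under any policy whose last action is uniform, every $\omega\in\Omega$ satisfies
$$\mathbb E[g_{\omega,\omega^\star}]\le0\qquad\text{and}\qquad\mathbb E[\mathrm{err}_{\omega^\star,\omega}]\le\xi+\Lambda\,\mathbb E[g_{\omega^\star,\omega}].$$

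One can read $g_{\omega,\omega'}$ as the evidence that $\omega$ offers against $\omega'$.

## 5 Online Policy Learning

A homing policy for each final state no longer provides enough coverage, because different routes to a state produce different returns. We use optimistic elimination instead, in the style of Jiang et al. (2017).

To learn the dynamics, we use the following result of Jin et al. (2020, Theorem 3.3 and Lemma 3.6). After $\mathrm{poly}(S,K,H,1/\varepsilon,\log(1/\delta))$ reward-free episodes, one obtains a kernel $\widehat{\mathcal P}$. With probability at least $1-\delta$, the values under $\widehat{\mathcal P}$ and $\mathcal P$ differ by at most $\varepsilon$, simultaneously for all Markov policies and all $[0,1]$-valued reward functions.

**Algorithm 1 (IGL with Cumulative Rewards).** The parameters are $\varepsilon,n_0,N,\xi,n$.

1. Compute $\widehat{\mathcal P}$ with accuracy $\varepsilon$.
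2. For each $f\in\mathcal F$, let $\pi_f$ be optimal for $(\widehat{\mathcal P},f(x,\cdot,\cdot))$ at every $x$. Let $\widehat V_f$ be this optimal value averaged over one common sample of $n_0$ fresh contexts.
3. Start with all of $\Omega$ active. For $i=1,\dots,N$:
   - Choose an active $\omega_i=(f_i,\phi_i)$ that maximizes $\widehat V_{f_i}$, and set $\pi_i=\pi_{f_i}$. If none is active, choose arbitrarily.
   - Run $\pi_i$ for $n$ episodes, with its last action replaced by a uniform one.
   - Deactivate each $\omega'$ for which some $\omega\in\Omega$ gives $g_{\omega,\omega'}$ an average above $\xi/\Lambda$ on these episodes.
4. Output the uniform mixture $\widehat\pi$ of $\pi_1,\dots,\pi_N$.

**Theorem 5.1.** Under Assumptions 2.1–2.4, Algorithm 1 with suitable parameters satisfies $V^\star-V(\widehat\pi)\le\Delta$ with probability at least $1-\delta$. With $m$ as in (4), it uses at most
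$$(CmH)^m\cdot\mathrm{poly}\big(S,K,H,1/\gamma,1/\Delta,\log(|\mathcal F||\Phi|/\delta)\big)$$
episodes, where the degree of the polynomial is an absolute constant.

Combining Theorems 3.3 and 5.1 gives our main result.

**Corollary 5.2.** Let $\lambda$ be as in (1), and let $\Xi=SKL/(\gamma\min\{\Delta,1\})$. Uniformly over $0<\beta\le\beta_0$ and $0<\Delta\le H$,
$$H^{-C}\Big(\frac{H}{C\log^2H}\Big)^{\lambda}\ \le\ T_\Delta\ \le\ \Xi^{C}\,(CH\log H)^{\lambda}.$$

Both proofs are in Appendix C. When $\Xi$ is polynomial in $H$, the corollary has three consequences.

- For fixed $\beta$ and $\Delta$, we have $\log T_\Delta=(1+o(1))\log^2H/\log\rho$. For example, $\beta=1/2$ gives $\rho=3+2\sqrt2$.
- For $\Delta=\epsilon H$ with $\beta$ and $\epsilon$ fixed, we have $T_\Delta=H^{\log_\rho(1/\epsilon)\pm O(1)}$ as $H\to\infty$. Each fixed per-turn accuracy is attainable with polynomially many episodes, but the degree is unbounded as $\epsilon\to0$.
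- Since $1/\beta\le\rho\le4/\beta$, for fixed $\Delta$ the quantity $T_\Delta$ is polynomial in $H$ if and only if $\beta\le H^{-\Omega(1)}$.

## 6 Conclusion and Future Works

We determined how far the terminal-reward assumption in multi-turn IGL can be relaxed. Polynomially small intermediate means preserve polynomial learnability. Means bounded by a constant below one leave the problem learnable, at a quasi-polynomial cost whose exponent we identified to leading order.

Two questions remain. The intermediate rewards in our hard instances do not depend on the action, and we do not know whether requiring heterogeneity in every layer restores polynomial learning. We also have not determined the sharp exponent for decoders shared across final states when $\Delta$ is well below $\sqrt H$.

## A Omitted Details in Section 3

### A.1 Proof of Lemma 3.1

Let the *block* $B_d(\alpha)$ consist of the $d$ numbers $\frac\beta2\big(1+\cos\frac{\alpha+2\pi t}{d}\big)$, for $t=0,\dots,d-1$. Summing over roots of unity gives
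$$\sum_{p\in B_d(\alpha)}q_i(p)=\begin{cases}d\cos(i\alpha/d)&\text{if }d\mid i,\\0&\text{otherwise.}\end{cases}$$
Take $U=B_n(0)$. Since $n>m$, we have $\sum_Uq_i=0$ for all $i\in[m]$. The case $i=1$ gives $\sum_Up=n\beta/2$.

We build $U'$ from the empty list in stages $i=1,\dots,m$. At stage $i$, let $b_i$ be $j(q_i(1)-q_i(0))$ minus the current value of $\sum_{U'}q_i$. Append $\lceil|b_i|/i\rceil$ copies of $B_i(\alpha)$, with $\alpha$ chosen so that they add exactly $b_i$ to this sum. The sums of $q_1,\dots,q_{i-1}$ do not change.

Let $n_i$ be the length after stage $i$, with $n_0=0$. Among the earlier blocks, only those of size at most $i/2$ contribute to the sum of $q_i$. Hence $|b_i|\le2j\rho^i+n_{\lfloor i/2\rfloor}$. Stage $i$ adds at most $|b_i|+i$ entries, so $n_i\le Cj\rho^i+i\,n_{\lfloor i/2\rfloor}$. The ratio $z_i=n_i/(j\rho^i)$ therefore satisfies
$$z_i\le C+i\rho^{-i/2}z_{\lfloor i/2\rfloor}.$$
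Since $\rho$ is bounded away from $1$, the coefficient $i\rho^{-i/2}$ is at most $1/2$ for all $i\ge C$. Induction gives $\sup_iz_i\le C$.

For a large enough constant in the hypothesis, we thus have $n-n_m>m$. Complete $U'$ with $B_{n-n_m}(0)$, which changes none of the $m$ sums. The identity
$$\sum_{U'}q-\sum_Uq=j\,(q(1)-q(0))$$
now holds for $q=q_0,\dots,q_m$, and hence for every polynomial of degree at most $m$. Take $q(p)=p^i$. ∎

### A.2 Proof of Lemma 3.2

Let $A,B$ be the mass functions of $Z+j$ and $Z'$, in either order, with generating functions $G_A,G_B$. Both are Poisson binomial with at most $2H$ parameters and at most $H$ support points. Their parameter lists have equal power sums of orders $1,\dots,m$. In particular, they have the same variance $v\ge(1-\beta_0)n\beta/2$.

**Generating functions.** For $|z-1|\le1/2$,
$$\log G(z)=\sum_{i\ge1}\frac{(-1)^{i-1}}{i}(z-1)^i\sum_pp^i,$$
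so $|\log G_A(z)-\log G_B(z)|\le2H|z-1|^{m+1}$. Using $|e^a-e^b|\le|a-b|\max\{|e^a|,|e^b|\}$, we get
$$|G_A(z)-G_B(z)|\le2H(2|z-1|)^{m+1}\max\{|G_A(z)|,|G_B(z)|\}. \tag{5}$$
This inequality is trivial for $|z-1|>1/2$, so it holds for all complex $z$.

Put $t_0=\sqrt{32m\log H/v}$. We may assume $H(4t_0)^{m+1}\le1/4$, since otherwise the claimed bound exceeds $2$. In particular, $t_0\le1/4$.

**Tilting.** The tilted law $A_t(k)=A(k)e^{tk}/G_A(e^t)$ is Poisson binomial with parameters $p_t=pe^t/(1-p+pe^t)$. Since $p_t(1-p_t)\ge e^{-|t|}p(1-p)$, its variance is at least $v/2$ for $|t|\le t_0$. The same holds for $B_t$.

Fix $k$ with $A(k)\ge H^{-m-1}$. By log-concavity, $k$ is a mode of $A_t$ for some real $t$, and then $A_t(k)\ge1/H$. We claim that $|t|\le t_0$.

The function $\psi(s)=\log A_s(k)$ is nonpositive and concave, with $\psi''\le-v/2$ on $[-t_0,t_0]$. If $t>t_0$, concavity gives $\psi(t_0)\ge\min\{\psi(0),\psi(t)\}\ge-(m+1)\log H$. Then
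$$\psi(t_0/2)\ge-(m+1)\log H+vt_0^2/16>0,$$
which is a contradiction. The case $t<-t_0$ is symmetric.

**Relative error.** Since $|e^t-1|\le2t_0$, inequality (5) gives $G_B(e^t)\le2G_A(e^t)$. Let $z=e^t\zeta$ with $|\zeta|=1$, and put $b=|\zeta-1|$. Then $|z-1|\le2t_0+b$. Applying the identity $|1-p+p\zeta|^2=1-p(1-p)b^2$ to the tilted parameters gives
$$\max\{|G_A(z)|,|G_B(z)|\}\le2G_A(e^t)e^{-vb^2/4}.$$
Moreover, $(4t_0+2b)^{m+1}e^{-vb^2/4}\le(6t_0)^{m+1}$, because $b^{m+1}e^{-vb^2/4}$ decreases for $b\ge t_0$. Cauchy's estimate on the circle $|z|=e^t$ now yields
$$|A(k)-B(k)|\le4H(6t_0)^{m+1}e^{-tk}G_A(e^t)\le4H^2(6t_0)^{m+1}A(k).$$

For each $k$, apply this with $A$ chosen as the law with the larger mass at $k$. If that mass is at least $H^{-m-1}$, use $(\sqrt{A(k)}-\sqrt{B(k)})^2\le(A(k)-B(k))^2/A(k)$. At most $2H$ other values of $k$ contribute, each at most $H^{-m-1}$. Thus
$$\mathrm{Hel}^2(A,B)\le32H^4(36t_0^2)^{m+1}+2H^{-m},$$
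which implies the lemma. ∎

### A.3 Proof of Theorem 3.3

The assumptions hold by construction. The two decoders at each final state are $y$ and $y-j$, clipped to $\{0,\dots,H\}$.

Let $\epsilon$ be the bound in Lemma 3.2. For any trajectory, the feedback laws in the two instances are those of $Z+j+r_H$ and $Z'+r_H$, in some order. By data processing, their Hellinger affinity $1-\mathrm{Hel}^2/2$ is at least $1-\epsilon/2$.

The learner's conditional action probabilities are the same in both instances. Summing out the episodes from last to first shows that the two transcript laws have affinity at least $(1-\epsilon/2)^T$. Their total variation distance is therefore at most $\sqrt{T\epsilon}\le1/2$.

In each episode, the probabilities of entering the wrong chain in the two instances thus sum to at least $1/2$. Entering the wrong chain loses at least $j$ in expected return. The two regrets sum to at least $jT/2$, which proves the first claim.

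For the second claim, let $I=\mathbb Z\cap[\mathbb EZ-j/2,\mathbb EZ+j/2)$. Let $\mathrm{sw}$ be the permutation of $\mathbb Z$ that exchanges $k$ and $k+j$ for each $k\in I$. On both chains, use $y=R$ in instance 1 and $y=\mathrm{sw}(R)$ in instance 2.

By Hoeffding's inequality, each of the events $Z+r_H\notin I$ and $Z'+r_H\notin I+j$ has probability at most $2e^{-2(j/2-1)^2/H}\le H^{-m-1}$. Up to this error in total variation, the two feedback laws are

- $Z'+r_H$ and $Z+j+r_H$ on chain 1;
- $Z+r_H$ and $Z'-j+r_H$ on chain 2.

Since $\mathrm{Hel}^2\le2\,\mathrm{TV}$, the squared Hellinger distance on either chain is at most $2\epsilon+4H^{-m-1}$. The preceding argument applies after enlarging $C$. ∎

## B Omitted Details in Section 4

### B.1 Proof of Lemma 4.1

Put
$$B=\frac{H}{1-\beta_0},\qquad A=\frac{64B^5}{\gamma},\qquad t=Ad+\sqrt{Ad\chi},\qquad\Gamma=\frac{C_0H^5A}{\gamma^2},$$
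where $C_0$ is a large absolute constant. We may assume $\eta<1$. Then
$$d\le\frac{\gamma}{2H},\qquad 2d\le t\le\frac{\gamma^2\eta}{C_0H^5},\qquad t^2\ge Ad(t+\chi). \tag{6}$$

Relabel the actions so that action $1$ maximizes $f_a$. Then $f_1-f_0\ge\gamma$ and $f_0,f'_0\le1/2-\gamma$. Since $\max_kP(k)\ge1/H$,
$$\|Q_1-Q_0\|_1=(f_1-f_0)\sum_k|P(k)-P(k-1)|\ge2\gamma/H. \tag{7}$$
Also $\|Q'_1-Q'_0\|_1\le2|f'_1-f'_0|$. Therefore $|f'_1-f'_0|\ge\gamma/H-d\ge\gamma/(2H)$. Let $\varsigma\in\{\pm1\}$ be the sign of $f'_1-f'_0$.

**Adjacent returns have separated posteriors.** Define $\nu(k)=P_0(k)+P_1(k)$, and put $w(k)=P_1(k)/\nu(k)$ on the support of $\nu$. Define $\nu'(l)$ and $w'(l)$ in the same way. Both supports are intervals starting at $0$. For $k\ge1$ in the support of $\nu$, direct expansion and (2) give
$$w(k)-w(k-1)=\frac{(f_1-f_0)\big(P(k-1)^2-P(k)P(k-2)\big)}{\nu(k)\nu(k-1)}\ge\frac{(f_1-f_0)P(k-1)^2}{H\nu(k)\nu(k-1)}.$$

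We bound the two factors in the denominator. Let $Z=\sum_{h<H}r_h$ and $p_h=\mathbb Er_h$. Then
$$kP(k)=\sum_h\frac{p_h}{1-p_h}\Pr[Z=k-1,\,r_h=0]\le BP(k-1),$$
so $\nu(k)\le2BP(k-1)$.

At least $\mu-1$ indices have $p_h\ge1/H$. The probability that all their rewards equal one is at most $\chi$. For each such index,
$$\Pr[Z=k-2,\,r_h=0]=\frac{1-p_h}{p_h}\Pr[Z=k-1,\,r_h=1]\le HP(k-1).$$
Hence $P(k-2)\le\chi+H^2P(k-1)$, and so $\nu(k-1)\le2(\chi+H^2P(k-1))$.

It follows that
$$w(k)-w(k-1)\ge\frac{f_1-f_0}{4BH\big(H^2+\chi/P(k-1)\big)}>0.$$
If $\nu(k)\ge t$, then $P(k-1)\ge t/(2B)$. Using only $f_1-f_0\ge\gamma/(2H)$, and then (6), we obtain
$$w(k)-w(k-1)\ge\frac{\gamma}{16B^5(1+\chi/t)}\ge\frac{4d}{t}. \tag{8}$$
The same argument shows that $\varsigma w'$ is strictly increasing and satisfies (8) at every $l\ge1$ with $\nu'(l)\ge t$.

**The decoded pairs lie on a line.** Let $\nu(k,l)=(Q_0+Q_1)(k,l)$ and $\nu'(k,l)=(Q'_0+Q'_1)(k,l)$. The first array has row sums $\nu(k)$, and the second has column sums $\nu'(l)$. Corresponding entries differ by at most $2d\le t$.

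Call a cell $(k,l)$ *heavy* if both entries are at least $t$. At a heavy cell, (3) gives
$$\nu(k,l)\big(w(k)-w'(l)\big)=(1-w'(l))(Q_1-Q'_1)(k,l)-w'(l)(Q_0-Q'_0)(k,l).$$
Thus $|w(k)-w'(l)|\le d/t$. Together with (8), this shows that any two heavy cells $(k,l)$ and $(\tilde k,\tilde l)$ satisfy
$$k<\tilde k\iff\varsigma l<\varsigma\tilde l. \tag{9}$$
In particular, each row and each column contains at most one heavy cell.

Every row with $\nu(k)\ge4Ht$ contains a heavy cell, since one of its $H+1$ entries is at least $2t$. The same holds for every column with $\nu'(l)\ge4Ht$.

Take two cells whose $\nu$-entries are at least $5Ht$. Their $\nu'$-entries are at least $4Ht$. The sequences $\nu(k)$ and $\nu'(l)$ are unimodal, since each is twice a Poisson binomial mass function. Hence every row and every column between the two cells contains a heavy cell. By (9), the heavy cells put these rows and columns in bijection. Therefore $\tilde l-l=\varsigma(\tilde k-k)$.

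So all cells with $\nu(k,l)\ge5Ht$ lie on one line $l=\varsigma k+j$. The mass off this line is at most $5Ht(H+1)^2\le20H^3t<1$. In particular, the line meets the array and $|j|\le2H$. For $a\in\{0,1\}$, the law of $\varsigma k+j$ with $k\sim P_a$ is within $21H^3t$ of $P'_a$ in total variation. By (6), this proves the lemma if $\varsigma=1$.

**The line is not reversed.** Suppose $\varsigma=-1$, and put $\alpha=f_1-f_0$ and $\alpha'=f'_1-f'_0$. For $a\in\{0,1\}$, the means and variances of the two laws just compared differ by $O(H^5t)$. Subtracting the case $a=0$ from the case $a=1$ gives
$$|\alpha+\alpha'|=O(H^5t),\qquad\big|\alpha(1-2f_0-\alpha)-\alpha'(1-2f'_0-\alpha')\big|=O(H^5t),$$
with absolute implied constants. Substituting the first relation into the second yields $2\alpha(1-f_0-f'_0)=O(H^5t)$. The left side is at least $4\gamma^2$, which contradicts (6) for large $C_0$. ∎

### B.2 Proof of Lemma 4.2

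Let $X=R+j$, $\eta=\mathrm{TV}(X,R')$, $D=m+3$ and $\sigma=\sqrt{D(\bar\mu+D)}$. By choosing the constant in the hypothesis, we may assume $\eta\le(C_1\sigma)^{-(D+2)}$ for a constant $C_1$ as large as we wish. Since $(D+2)(1-1/D)\ge D$,
$$\eta^{1-1/D}\le(C_1\sigma)^{-D}. \tag{10}$$

**The generating functions are close.** Put $b=\mathbb ER'$. Both variances are at most $\bar\mu$ and $\eta<1/2$, so Chebyshev's inequality gives $|\mathbb EX-b|\le4\sqrt{\bar\mu}$. For real $|t|\le1$, we have $\mathbb Ee^{t(X-\mathbb EX)}\le e^{\bar\mu t^2}$, and likewise for $R'$.

Hence, for complex $|\zeta|\le1/\sigma$, both $e^{\zeta(X-b)}$ and $e^{\zeta(R'-b)}$ have $L^D$ norm at most $e^3$. A maximal coupling and Hölder's inequality give
$$\big|\mathbb Ee^{\zeta(X-b)}-\mathbb Ee^{\zeta(R'-b)}\big|\le2e^3\eta^{1-1/D}.$$
For $r\sim\mathrm{Bernoulli}(p)$, we have $|\mathbb Ee^{\zeta(r-p)}-1|\le p|\zeta|^2$. Thus $|\mathbb Ee^{\zeta(R'-b)}|\ge1-\bar\mu|\zeta|^2\ge3/4$. The ratio $\mathbb Ee^{\zeta X}/\mathbb Ee^{\zeta R'}$ is therefore within $60\eta^{1-1/D}\le1/2$ of $1$.

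**The power sums are close.** Let $U,U'$ be the parameter lists of $R,R'$. For $|z|\le1/(2\sigma)$, take $\zeta=\log(1+z)$. The ratio equals $e^{F(z)}$, where
$$F(z)=\sum_{i\ge1}\frac{(-1)^{i-1}}{i}d_iz^i,\qquad d_i=j+\sum_Up^i-\sum_{U'}p^i.$$
Since $F$ is continuous and $F(0)=0$, it is the principal logarithm of the ratio. So $|F|\le120\eta^{1-1/D}$ on this disc. Cauchy's estimate gives
$$|d_i|\le120D(2\sigma)^D\eta^{1-1/D}\qquad(i\le D). \tag{11}$$

**Extrapolation.** Let $p_0,p'_0\le1/2$ be the two distinguished parameters, and define
$$q(p)=p\cdot\frac{q_m(p)}{q_m(1)}\cdot\frac{(p-p_0)(p-p'_0)}{(1-p_0)(1-p'_0)}.$$
This polynomial has degree $D$, vanishes at $0,p_0,p'_0$, and satisfies $q(1)=1$. On $[0,\beta]$ we have $|q|\le2\rho^{-m}$. Its roots $z_i$ lie in $[0,\max\{\beta_0,1/2\}]$, so the absolute values of its coefficients sum to at most $\prod_i\frac{1+z_i}{1-z_i}\le C^D$.

Combining (10) and (11) with $C_1$ large, we get
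$$\Big|j+\sum_Uq-\sum_{U'}q\Big|\le C^D\max_{i\le D}|d_i|\le\tfrac14.$$
Each of the two sums has absolute value at most $2H\rho^{-m}$, and the lemma follows. ∎

### B.3 Proof of Lemma 4.3

For a large constant $C_2$, set
$$d=\Big(\frac{\xi}{KH\Gamma}\Big)^2(C_2mH)^{-(m+5)/2},\qquad\Lambda=\frac{2HK}{d}.$$
Fix a prefix at which $\omega$ and $\omega'$ are both admissible. Let $\mathcal Q$ and $\mathcal Q'$ be the sets of laws of $(a,k,l)$ in which $a$ is uniform and the conditional laws have the first and second form in (3), respectively. Both sets are convex and compact. At this prefix, $\mathrm{err}=\mathrm{err}_{\omega,\omega'}$ is a function of $(a,k,l)$.

**Claim.** If $Q\in\mathcal Q$ and $Q'\in\mathcal Q'$ satisfy $\max_a\|Q_a-Q'_a\|_1\le d$, then $\mathbb E_Q[\mathrm{err}]\le\xi$.

If both hypotheses are homogeneous, then $\mathrm{err}=0$. If exactly one is, its conditional laws do not depend on $a$. Applying (7) to the other hypothesis gives $d\ge\gamma/H$, so this case cannot occur.

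Suppose both are heterogeneous, and take $j,\eta$ from Lemma 4.1. Then $\eta\le2\Gamma\sqrt d\le\xi/(C_2KH^2)$. Hence the variances of $P_0$ and $P'_0$ differ by at most $1$, which implies
$$(1-\beta_0)\max\{\mu,\mu'\}\le\min\{\mu,\mu'\}+2.$$
With $\bar\mu=\max\{\mu,\mu'\}+1\le H$, we thus have $\chi\le Ce^{-\bar\mu/C}$.

Let $Y=(Cm(\bar\mu+m))^{(m+5)/2}$ be the reciprocal of the threshold in Lemma 4.2. By (4), $m^3\le CH$. Also $e^{-\bar\mu/C}(\bar\mu+m)^{m+5}\le(Cm)^{m+5}$. Therefore
$$Y\le(CmH)^{(m+5)/2},\qquad\chi Y^2\le(Cm^2)^{m+5}\le(CmH)^{(m+5)/2}.$$
These constants do not depend on $C_2$. For large $C_2$, we obtain
$$\eta Y=\Gamma dY+\sqrt{\Gamma^2d\,\chi Y^2}\le1.$$
Lemma 4.2, applied to $P_0$ and $P'_0$, now gives $|j|\le\Delta/2$.

For each last action $a$, we have $Q_a(l-k\ne j)\le K\eta$. Hence
$$f'(x,\tau)-f(x,\tau)=\mathbb E_{Q'_a}[l]-\mathbb E_{Q_a}[k]$$
lies within $Hd+2HK\eta$ of $j$. Also $\mathrm{clip}(l-k)=j$ outside an event of $Q$-probability at most $\eta$. So $\mathbb E_Q[\mathrm{err}]\le Hd+2HK\eta+H\eta\le\xi$, which proves the claim.

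**From the claim to a test.** We use the minimax argument for testing between convex sets (Le Cam, 1986). Since $\mathrm{err}\le2H$ and $\max_a\|Q_a-Q'_a\|_1\le K\|Q-Q'\|_1$, every pair $(Q,Q')\in\mathcal Q\times\mathcal Q'$ satisfies
$$\mathbb E_Q[\mathrm{err}]\le\xi+\Lambda\|Q-Q'\|_1=\xi+\Lambda\max_{\|g\|_\infty\le1}\big(\mathbb E_Qg-\mathbb E_{Q'}g\big).$$
By the finite-dimensional minimax theorem, a single $g$ works for all pairs. Subtract $\max_{Q'}\mathbb E_{Q'}g$ from it. The result takes values in $[-2,2]$ and satisfies
$$\mathbb E_{Q'}g\le0\quad\text{for all }Q'\in\mathcal Q',\qquad\mathbb E_Q[\mathrm{err}]\le\xi+\Lambda\mathbb E_Qg\quad\text{for all }Q\in\mathcal Q.$$
At this prefix, let $g_{\omega,\omega'}$ be the function with these properties of least Euclidean norm. This choice is semialgebraic in the reward means, and hence measurable.

At the remaining prefixes, set $g_{\omega,\omega'}=1$ if $\omega'$ is inadmissible, and $g_{\omega,\omega'}=0$ otherwise. The true hypothesis is almost surely admissible, and $\Lambda\ge2H$. By (3), both inequalities of the lemma hold conditionally on the prefix. Taking expectations finishes the proof. ∎

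## C Omitted Details in Section 5

### C.1 Proof of Theorem 5.1

Let $D=S(K+H+1)$ and $\varepsilon=\min\{\Delta,1\}/16$. Let $N\ge2$ be the least integer with $4D\sqrt{H^3\log(1+N)/N}\le\Delta/4$. Set
$$\xi=\frac1{NK},\qquad n_0=\Big\lceil\frac{H^2}{\varepsilon^2}\log\frac{6|\mathcal F|}{\delta}\Big\rceil,\qquad n=\Big\lceil\frac{8\Lambda^2}{\xi^2}\log\frac{6N|\Omega|^2}{\delta}\Big\rceil.$$
Run the reward-free step with failure probability $\delta/3$. The episode count follows from the bound on $\Lambda$.

Let $V_f(\pi)=\mathbb E_\pi[f(x,\tau)]$. By the reward-free guarantee and Hoeffding's inequality, the following hold together with probability at least $1-\delta$:

- $\widehat V_{f^\star}\ge V^\star-2\varepsilon$, and $\widehat V_f\le V_f(\pi_f)+2\varepsilon$ for all $f$;
- in every phase, the average of every test is within $\xi/\Lambda$ of its expectation.

We work on this event. By Lemma 4.3, $\omega^\star$ stays active. Optimism then gives
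$$V^\star-V(\pi_i)\le\Delta/4+\mathbb E_{\pi_i}\big[f_i(x,\tau)-f^\star(x,\tau)\big]. \tag{12}$$

Since $\omega_i$ survived every phase $i'<i$, the expectation of $g_{\omega^\star,\omega_i}$ in that phase is at most $2\xi/\Lambda$. By Lemma 4.3, the expectation of $\mathrm{err}_{\omega^\star,\omega_i}$ in that phase is at most $3\xi$. Restoring the last action of $\pi_{i'}$ costs a factor of at most $K$, so
$$\mathbb E_{\pi_{i'}}[\mathrm{err}_{\omega^\star,\omega_i}]\le3K\xi=3/N\qquad(i'<i). \tag{13}$$

**Linearization.** If $s$ is heterogeneous for $f^\star$ at $x$, define
$$b_i(x,s,k)=\mathbb E\big[\mathrm{clip}(\phi_i(x,y,s)-k)\ \big|\ x,\ s_H=s,\ R=k\big].$$
Otherwise, or if the triple $(x,s,k)$ cannot occur, put $b_i=0$. By Assumption 2.2, this definition does not depend on the policy or the trajectory. Also $|b_i|\le\Delta/2$.

Let $\psi\in\{0,1\}^D$ indicate the $H$ visited state-action pairs and the pair $(s_H,R)$. Let $v_i(x)$ have coordinates $(f_i-f^\star)(x,s,a)$ and $-b_i(x,s,k)$. These vectors are used only in the analysis. They satisfy $\|\psi\|^2\le2H$, $\|v_i\|^2\le DH^2$, and
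$$\langle v_i,\psi\rangle=f_i(x,\tau)-f^\star(x,\tau)-b_i(x,s_H,R)\in[-2H,2H].$$
By Jensen's inequality conditional on $(x,\tau,R)$, together with (13),
$$\mathbb E_{\pi_{i'}}\langle v_i,\psi\rangle^2\le2H\,\mathbb E_{\pi_{i'}}|\langle v_i,\psi\rangle|\le6H/N\qquad(i'<i).$$

**Potential argument.** We apply the elliptical potential argument (see Abbasi-Yadkori et al., 2011) separately at each context, as in Xu and Zeevi (2020). Define
$$\Psi_i(x)=\mathbb E_{\pi_i}[\psi\psi^\top\mid x],\qquad\Sigma_i(x)=2H\cdot I+\sum_{i'<i}\Psi_{i'}(x).$$
Then $\mathbb E_x[v_i^\top\Sigma_iv_i]\le2DH^3+6H\le8DH^3$. For every $x$ we have $\mathrm{tr}(\Sigma_i^{-1}\Psi_i)\le1$, and so
$$\sum_{i=1}^N\mathrm{tr}(\Sigma_i^{-1}\Psi_i)\le2\sum_{i=1}^N\log\big(1+\mathrm{tr}(\Sigma_i^{-1}\Psi_i)\big)\le2\log\frac{\det\Sigma_{N+1}}{\det\Sigma_1}\le2D\log(1+N).$$
The Cauchy–Schwarz inequality gives
$$\frac1N\sum_i\mathbb E_{\pi_i}|\langle v_i,\psi\rangle|\le\frac1N\sum_i\sqrt{8DH^3\,\mathbb E_x\mathrm{tr}(\Sigma_i^{-1}\Psi_i)}\le4D\sqrt{\frac{H^3\log(1+N)}{N}}\le\frac\Delta4.$$
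Averaging (12) over $i$ and using $|b_i|\le\Delta/2$, we conclude that
$$V^\star-V(\widehat\pi)\le\Delta/4+\Delta/2+\Delta/4=\Delta.\qquad∎$$

### C.2 Proof of Corollary 5.2

For the upper bound, run Algorithm 1 with accuracy $\Delta/3$ and $\delta=\Delta/(3H)$, and then play its output. If the algorithm uses $T_0$ episodes, the regret is at most $HT_0+2\Delta T/3$. Hence $T_\Delta\le\lceil3HT_0/\Delta\rceil$. The bound follows from $m\le\lambda+C$, $m\le C\log H$ and $\Xi\ge H$.

For the lower bound, take $j=\lfloor4\Delta\rfloor+1$, so that $j/4>\Delta$ and $j\le5\max\{\Delta,1\}$. Take $m=\lfloor\log_\rho(H/(Cj))\rfloor$, with the constant of Theorem 3.3. Then $\lambda-C\le m\le C\log H$.

If $m<2$ or $H\le C\log^2H$, the claim follows from $T_\Delta\ge1$. Otherwise, $\beta\rho=(1+\sqrt{1-\beta})^2\ge1$ gives $\beta^{m+1}\ge\rho^{-2m}\ge H^{-2}$. Theorem 3.3 then yields
$$T_\Delta>H^{-6}\Big(\frac{H}{C\log^2H}\Big)^{m+1}\ge H^{-C}\Big(\frac{H}{C\log^2H}\Big)^{\lambda}.\qquad∎$$
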